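# The Minimax Turnover of Small Portfolios Selected from a Gaussian Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lan, Wang and Tsai (2012) proposed a BIC criterion for portfolio selection and suggested model averaging as a remedy for its instability. We determine how much of that instability can be removed. Returns are independent and identically distributed Gaussian vectors, and a rule is any deterministic function of the sample covariance matrix of the last $n$ observations. Suppose that, throughout a family of one-factor markets, a rule holds on average at most $s\le d/2$ of the $d$ stocks and has at most twice the variance of the least volatile stock. Then, in one of these markets, advancing the window by $m\le n$ periods forces an expected turnover of order at least $\min\{1,\sqrt{m\log(d/s)/n}\}$. When variances are bounded above, eigenvalues are bounded below, and $d$ and $n/\log d$ are large, BIC restricted to a fixed number $k$ of stocks attains this order for $k\le s\le d^{1-\delta}$, with $\delta>0$ fixed. Without a size limit, the optimal one-period turnover falls from $\sqrt{\log d/n}$ to $\log d/n$. The main tool is a dimension-free isoperimetric inequality for resampled Wishart matrices.

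KEY WORDS: Bayesian Information Criterion; Isoperimetric Inequality; Minimal Variance Portfolio; Minimax Lower Bound; Turnover

## 1. INTRODUCTION

An investor who follows Markowitz (1952) must estimate a covariance matrix, commonly from a rolling window of returns; see DeMiguel et al. (2009). Estimation error then has two costs. It raises the out-of-sample variance, and it makes the portfolio trade even when the market has not changed. Small portfolios have been advocated as a remedy for both; see for example Brodie et al. (2009).

In this spirit, Lan, Wang and Tsai (2012), hereafter LWT, derived a BIC criterion for the minimal variance portfolio and proved that it is consistent when the number of candidates $d$ is fixed. Their empirical BIC portfolio also has low turnover, but its stocks are chosen once and then kept for ten years. Among their open directions are the reduction of selection instability by model averaging and the extension to $d\gg n$. This raises the question of how stable any small portfolio can be when its stocks are selected again as the window moves.

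The instability of subset selection has been recognized at least since Breiman (1996). Xu et al. (2012) used duplicated features to show that sparse algorithms are not uniformly stable. Their result concerns worst-case data sets and does not say how often a selection changes under sampling. Chase et al. (2023) used a fixed point theorem to limit the agreement between outputs computed from two independent samples, and testing-based limits on reproducible selection appear in arXiv:2612.31638. Adrian et al. (2024) obtain stability by returning a set of models of variable size. Chakraborty et al. (2026) find minimax risks under stability constraints, without limiting the size of the estimate; for sparse means, their critical stability level is proportional to $1/n$ and free of $d$. To our knowledge, the optimal stability under a size limit has not been determined.

We find its order for Gaussian returns and deterministic rules based on the sample covariance matrix. Under the conditions of Corollary 1, the least worst-case turnover of an accurate rule with at most $d^{1-\delta}$ stocks is of order $\sqrt{\log d/n}$ per period. BIC with a fixed cap on its size attains this order, even when $d$ is exponentially large in $n$. Averaging can lower the order to $\log d/n$, and no further, but only by giving up the small portfolio.

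Section 2 states the lower bounds, and Section 3 gives rules that attain them. Section 4 discusses the limits of the results. The proofs are collected in the Appendix.

## 2. LOWER BOUNDS ON TURNOVER

### 2.1. Portfolio Rules

Let $X_1,X_2,\ldots\in\mathbb R^d$ be independent $N(0,\Sigma)$ returns, where $d\ge2$ and $\Sigma$ is positive definite. We call $\Sigma$ a market. For $1\le m\le n$, define
$$\hat\Sigma=n^{-1}\sum_{t=1}^nX_tX_t^\top,\qquad \hat\Sigma'=n^{-1}\sum_{t=m+1}^{m+n}X_tX_t^\top .$$
A *rule* is a measurable map from sample covariance matrices to $\{\omega:\mathbf 1^\top\omega=1\}$. Short sales are allowed. Write $\hat\omega$ and $\hat\omega'$ for its values at $\hat\Sigma$ and $\hat\Sigma'$. Its risk and its $m$-period turnover are
$$R(\Sigma)=E(\hat\omega^\top\Sigma\hat\omega),\qquad T_m(\Sigma)=E\|\hat\omega'-\hat\omega\|_1 .$$
Thus $T_1$ is the expectation of LWT's average turnover, with the adjustment for price drift omitted.

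We say that a rule has *size at most* $s$ in a market if
$$E\sum_{j=1}^d\min\{1,\,4s|\hat\omega_j|\}\le s. \tag{2.1}$$
This holds whenever the rule owns at most $s$ stocks on average. Because (2.1) counts tiny positions fractionally, it also covers model averages that own every stock but concentrate their weight on a few.

Our hard markets have one factor:
$$X_t=bF_t+Z_t,\qquad \Sigma_b=I+bb^\top,\qquad b\in[0,3]^d,$$
where $F_t\sim N(0,1)$ and $Z_t\sim N(0,I)$ are independent. A constant rule never trades, so some accuracy must be required. We ask only that
$$R(\Sigma_b)\le 2\min_j(\Sigma_b)_{jj}\quad\text{for every } b\in[0,3]^d. \tag{2.2}$$
For $x\ge1$, put
$$\phi(x)=\min\Big\{1,\sqrt{(m\log x)/n}\Big\}.$$
In this section, $c$ and $C$ denote positive universal constants.

### 2.2. A Resampling Inequality

**Lemma 1.** *For any market, let $A$ be a Borel set with $a=P(\hat\Sigma\in A)>0$. Then*
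$$P(\hat\Sigma\in A,\ \hat\Sigma'\notin A)\ge c\,a(1-a)\,\phi(e/a), \tag{2.3}$$
$$P(\hat\Sigma'\in A\mid\hat\Sigma\in A)\le a^{m/(11n)}+e^{-m/5}. \tag{2.4}$$

Neither bound involves $d$, and $\hat\Sigma$ may be singular. For $m=1$ and $a=1/2$, the event changes with probability at least $c/\sqrt n$. This fails for general symmetric functions of the data: an event determined by $\max_tX_{t1}$ changes with probability $O(1/n)$.

### 2.3. The Lower Bounds

**Theorem 1.** *Consider any rule that satisfies (2.2).*

*(a) If $1\le s<d$ and the rule has size at most $s$ in every market $\Sigma_b$, then*
$$\sup_bT_m(\Sigma_b)\ge c\,(1-s/d)\,\phi(ed/s).$$

*(b) If $d\ge C$ and $m\le n/\log(nd)$, then, whatever the size of the rule,*
$$\sup_bT_m(\Sigma_b)\ge c\sqrt m\,\log d/n .$$

Part (a) holds for all $n$ and $d$. For fixed $d$, even a requirement to omit one stock forces a worst-case one-period turnover of order at least $n^{-1/2}$.

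The market found in Theorem 1 depends on the rule. For rules that ignore the names of the stocks, explicit markets suffice. Call a rule *anonymous* if permuting the stocks almost surely permutes its weights in the same way. BIC has this property.

**Theorem 2.** *Fix $b$ such that every $i$ has at least $r$ indices $j$ with $|b_i-b_j|\le1/(3\sqrt n)$, and let $1\le s\le r/8$. Any anonymous rule of size at most $s$ in the market $\Sigma_b$ satisfies $T_m(\Sigma_b)\ge c\,\phi(r/s)$. If it owns at most $s$ stocks on average, then every stock with $P(\hat\omega_j\ne0)>0$ also satisfies*
$$P(\hat\omega_j'\ne0\mid\hat\omega_j\ne0)\le(2s/r)^{m/(22n)}+e^{-m/5}.$$

No accuracy is assumed here. For example, the equally spaced betas $b_j=3j/d$ allow $r=d/(9\sqrt n)$. If $d\ge n$ is large and $s\le d^{1/4}$, the turnover in this market is at least $c\,\phi(d)$. Moreover, the chance of retaining a selected stock tends to zero when $m\to\infty$ and $m\log d/n\to\infty$. This can happen while the two windows share almost all of their observations.

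## 3. RULES THAT ATTAIN THE BOUNDS

Fix an integer $k\ge1$, a number $K\ge10$, and a tolerance $\epsilon\in(0,1]$. Constants may now depend on $k$, $K$ and $\epsilon$. Consider the markets
$$\mathcal M=\{\Sigma:\ \lambda_{\min}(\Sigma)\ge1,\ \max_j\Sigma_{jj}\le K\}.$$
This class allows pervasive factors and contains every $\Sigma_b$. Let $v_k(\Sigma)\in[1/k,K]$ be the least variance of a portfolio with at most $k$ stocks. We call a rule *$k$-accurate* if $R\le(1+\epsilon)v_k$ throughout $\mathcal M$. Every such rule satisfies (2.2).

### 3.1. The BIC Portfolio

For a nonempty set of stocks $\mathcal S$, let $\hat\sigma^2_{\mathcal S}=(\mathbf 1^\top\hat\Sigma_{(\mathcal S)}^{-1}\mathbf 1)^{-1}$ be its least sample variance. When $n\ge d$, criterion (2.5) of LWT differs by a term free of $\mathcal S$ from
$$\mathrm{BIC}(\mathcal S)=\log\hat\sigma_{\mathcal S}^2+|\mathcal S|\log n/n. \tag{3.1}$$
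To see this, let $\Omega$ be the Schur complement of $\hat\Sigma_{(\mathcal S)}$ in $\hat\Sigma$, and let $\eta=\mathbf 1-\hat\Sigma_{(\mathcal S^c,\mathcal S)}\hat\Sigma_{(\mathcal S)}^{-1}\mathbf 1$. Their constrained residual covariance is $\Omega+\hat\sigma^2_{\mathcal S}\eta\eta^\top$. By block inversion, its determinant equals $|\Omega|\,\hat\sigma_{\mathcal S}^2\,\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1$.

Formula (3.1) remains meaningful for small sets when $d>n$. The *capped BIC rule* minimizes it over $|\mathcal S|\le k$ and holds the sample minimal variance portfolio of the selected set. It inherits LWT's consistency when $d$ is fixed and the true minimal variance portfolio $\omega_0$ has at most $k$ stocks.

**Theorem 3.** *If $n\ge C\log d$, then for every $\Sigma\in\mathcal M$ the capped BIC rule satisfies*
$$R(\Sigma)\le\big(1+C\sqrt{\log d/n}\big)v_k(\Sigma),\qquad T_m(\Sigma)\le C\phi(d).$$
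*If, in addition, $\omega_0$ has at most $k$ stocks, then $T_m(\Sigma)\le C\sqrt m\,\log(nd)/n$.*

The proof bounds turnover by $C\sqrt m$ times the expected optimism of the penalized in-sample variance. That optimism is much smaller when the market is exactly sparse, which explains the two rates.

### 3.2. Averaged Portfolios

We next use exponential weights, in the spirit of Yang (2001).

**Theorem 4.** *Assume $n\ge C\log d$.*

*(a) There is a $k$-accurate rule with $T_m\le C\sqrt m\,\log d/n$ throughout $\mathcal M$.*

*(b) For every integer $1\le s\le d$, there is a $1$-accurate rule that never owns more than $s$ stocks and satisfies, throughout $\mathcal M$,*
$$T_m\le C\big\{\sqrt{m\log(d/s)/n}+\sqrt m\,\log d/n\big\}.$$

For an integer $s$, let $\mathcal T_k(s)$ be the infimum of $\sup_{\mathcal M}T_m$ over the $k$-accurate rules that have size at most $s$ throughout $\mathcal M$. The value $s=d$ imposes no size limit. Theorems 1, 3 and 4 give the following result.

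**Corollary 1.** *Fix $\delta\in(0,1)$, on which the constants may also depend. Assume $d\ge C$ and $n\ge C\log d$. Then*
$$\mathcal T_k(s)\asymp\min\big\{1,\sqrt{m\log d/n}\big\}\quad\text{for } k\le s\le d^{1-\delta},$$
*and the capped BIC rule attains this order. If also $m\le n/\log(nd)$, then*
$$\mathcal T_k(d)\asymp\frac{\sqrt m\,\log d}{n},\qquad 
\mathcal T_1(s)\asymp\sqrt{\frac{m\log(d/s)}{n}}+\frac{\sqrt m\,\log d}{n}\quad\text{for }1\le s\le d/2 .$$

**Remark 1.** Determinism is needed in Theorem 1(a). The rule in Theorem 4(a) averages $k$-stock portfolios with probabilities $p(\hat\Sigma)$. The rounding scheme of Kleinberg and Tardos (2002) uses a common seed to draw from any two distributions $p$ and $p'$, so that the draws differ with probability at most $\|p-p'\|_1$. By Appendix F, holding such a draw, with the seed kept over time, is $k$-accurate and has turnover $O(\sqrt m\log d/n)$.

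**Remark 2.** A strategy that remembers its previous holdings is not a rule in our sense. In particular, our bounds do not contradict the low turnover that LWT report for a frozen selection. They quantify what freezing the selection avoids.

## 4. CONCLUSIONS

Under the conditions of Corollary 1, no accurate rule of size at most $d^{1-\delta}$ improves on the worst-case turnover of capped BIC by more than a constant factor. A larger gain requires a much larger portfolio, or an input beyond the current sample covariance matrix.

Three questions remain open. We have treated $k$ as fixed and have not found the optimal dependence on it. For $k\ge2$, our bounds need not match when $s$ lies between $d^{1-\delta}$ and $d$. Finally, Lemma 1 uses the rotation invariance of Gaussian samples, so heavy tails or serial dependence would require another argument.

## APPENDIX: TECHNICAL DETAILS

Write $\mathbb X=(X_1,\ldots,X_n)^\top=G\Sigma^{1/2}$, where $G$ is an $n\times d$ standard Gaussian matrix. Unmarked norms are Euclidean or Frobenius. The pair $(\hat\Sigma,\hat\Sigma')$ is exchangeable.

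### Appendix A. The Proof of Lemma 1

We use the following standard facts. The $q$th Wiener chaos of $G$ is isometric to the symmetric tensors in $(\mathbb R^n\otimes\mathbb R^d)^{\otimes q}$. Orthogonal maps of $G$ act on every tensor factor, and conditioning on a set of rows projects every factor onto those rows (Janson, 1997, Chapter 4). If $f=\sum_qf_q$ is the chaos expansion of an indicator with mean $a$, and $0<\rho<1$, then
$$\sum_q\rho^q\|f_q\|_2^2\le\min\Big\{P\big(\xi>z,\ \rho\xi+\sqrt{1-\rho^2}\,\xi'>z\big),\ a^{2/(1+\rho)}\Big\}. \tag{A.1}$$
Here $\xi,\xi'$ are independent standard normal variables and $P(\xi>z)=a$. The first bound is due to Borell (1985), and the second is the hypercontractivity of Nelson (1973).

STEP 1. *Removing one row.* Let $g$ be a unit tensor of order $q\ge1$ that is invariant under $G\mapsto OG$ for every orthogonal $O$. Let $\Pi$ denote conditioning on rows $2,\ldots,n$, and put $x=q/n$. We claim that
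$$1-\|\Pi g\|^2\ge x/(2+3x). \tag{A.2}$$
Such invariants are classically described by zonal polynomials (Muirhead, 1982, Chapter 7), but a second moment computation suffices here.

For an $n\times n$ matrix $B$, let $\Gamma(B)$ be the sum over $l=1,\ldots,q$ of the operator that applies $B\otimes I_d$ to factor $l$. For a unit vector $u$, put $N_u=\Gamma(uu^\top)$. Then $\Pi$ is the projection onto the kernel of $N_{e_1}$. By invariance, $\langle g,N_ug\rangle$ and $\|N_ug\|$ do not depend on $u$.

Put $g_{ij}=\Gamma(e_ie_j^\top)g$, so that $\sum_ig_{ii}=qg$. Averaging over $u$ uniform on the sphere gives $\langle g,N_ug\rangle=x$ and
$$\|N_ug\|^2=\frac{q^2+\sum_{i,j}\|g_{ij}\|^2+\sum_{i,j}\langle g_{ij},g_{ji}\rangle}{n(n+2)}\le\frac{q^2+2\sum_{i,j}\|g_{ij}\|^2}{n^2}.$$
Furthermore,
$$\sum_{i,j}\Gamma(e_je_i^\top)\Gamma(e_ie_j^\top)=qn\,I+\sum_{l\ne l'}J_{ll'},$$
where the orthogonal operator $J_{ll'}$ exchanges the $\mathbb R^n$ indices of factors $l$ and $l'$. Hence $\sum_{i,j}\|g_{ij}\|^2\le qn+q^2$, and $\|N_ug\|^2\le3x^2+2x$. Applying the Cauchy–Schwarz inequality to $x=\langle(I-\Pi)g,N_{e_1}g\rangle$ proves (A.2).

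STEP 2. *Removing $m$ rows.* Take $f=1\{\hat\Sigma\in A\}$. Every $f_q$ is invariant. Its conditional expectation given $n-1$ rows is again of order $q$ and invariant under rotations of those rows, so (A.2) can be iterated. Since $x/(2+3x)\ge\min(x,1)/5$, we obtain
$$P(\hat\Sigma\in A,\hat\Sigma'\in A)=\big\|E(f\mid X_{m+1},\ldots,X_n)\big\|_2^2\le\sum_q\max\{\rho^q,e^{-m/5}\}\|f_q\|_2^2, \tag{A.3}$$
where $\rho=e^{-m/(5n)}$. By (A.1), this is at most $a^{2/(1+\rho)}+ae^{-m/5}$. As $(1-\rho)/(1+\rho)=\tanh\{m/(10n)\}\ge m/(11n)$, inequality (2.4) follows.

STEP 3. *The boundary bound.* Suppose that $a\le1/2$, so that $z\ge0$, and put $h=\sqrt{1-\rho^2}\ge c\sqrt{m/n}$. We have $1-\max\{\rho^q,e^{-m/5}\}\ge(1-\rho^q)/6$. Therefore (A.3) and (A.1) yield
$$P(\hat\Sigma\in A,\hat\Sigma'\notin A)\ge\tfrac16P(\xi>z,\ \rho\xi+h\xi'\le z)\ge\tfrac16P(z<\xi\le z+h)\,P(\xi'\le-1).$$
The normal hazard rate is increasing, and its value at $z$ is at least $c(1+z)\ge c'\sqrt{\log(e/a)}$. Thus
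$$P(z<\xi\le z+h)\ge a\big\{1-e^{-c'h\sqrt{\log(e/a)}}\big\},$$
which gives (2.3). For $a>1/2$, apply this result to $A^c$ and use exchangeability. ∎

We record a consequence. Let $g\ge0$ be a function of $\hat\Sigma$ with $P(g>0)\le\mu<1$, and let $g'$ be its value at $\hat\Sigma'$. Applying (2.3) to the level sets of $g$ gives
$$E|g-g'|=2\int_0^\infty P(g>\tau,\ g'\le\tau)\,d\tau\ge c(1-\mu)\,\phi(e/\mu)\,Eg. \tag{A.4}$$

### Appendix B. The Proof of Theorem 1

PART (a). Put $g_j=\{|\hat\omega_j|-1/(4s)\}_+$ and $p_j(b)=P_b(g_j>0)$. Condition (2.1) gives
$$\sum_jp_j(b)\le s,\qquad\sum_jE(|\hat\omega_j|-g_j)\le1/4. \tag{A.5}$$
Following the idea of Chase et al. (2023), we locate the hard market by a fixed point. Our map raises the beta of every stock that is selected often.

Let $\mu=\sqrt{s/d}$. Each $p_j$ is continuous by Scheffé's lemma. Hence the map that sends each $b_j$ to $b_j+p_j(b)-\mu$, clipped to $[0,3]$, has a fixed point by Brouwer's theorem. At that point, $p_j>\mu$ implies $b_j=3$, and $p_j<\mu$ implies $b_j=0$.

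By (A.5), some $p_j$ is at most $s/d<\mu$, so some beta is zero. Condition (2.2) then gives $E(b^\top\hat\omega)^2\le2$. Let $\mathcal U=\{j:b_j<3\}$. The budget constraint implies
$$3-b^\top\hat\omega=\sum_j(3-b_j)\hat\omega_j\le3\sum_{j\in\mathcal U}|\hat\omega_j|.$$
Thus $\sum_{\mathcal U}E|\hat\omega_j|\ge1-\sqrt2/3>1/2$, and (A.5) gives $\sum_{\mathcal U}Eg_j\ge1/4$. Every $j\in\mathcal U$ has $p_j\le\mu$. Since $|g_j-g_j'|\le|\hat\omega_j-\hat\omega_j'|$, inequality (A.4) yields
$$T_m\ge c(1-\mu)\phi(e/\mu)\ge c'(1-s/d)\phi(ed/s).$$

PART (b). We first show that the mean weights $u_j(b)=E_b\hat\omega_j$ must respond strongly to the betas. This step adapts the skewed-prior fingerprinting argument of Steinke and Ullman (2017).

By (2.2), $E\|\hat\omega\|^2\le20$. Differentiating the joint likelihood of $(F_t,X_t)_{t\le n}$, which is differentiable in mean square, gives
$$\partial u_j/\partial b_j=E(\hat\omega_jU_j),\qquad U_j=\sum_{t\le n}F_tZ_{tj}.$$
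In particular, these derivatives are bounded.

Draw the $b_j$ independently with density proportional to $e^{\kappa x}$ on $[0,3]$, where $\kappa=(\log d)/4$. Their mean $\bar b$ is at least $3-1/\kappa$. Also $P(b_j\le x)\ge x\kappa d^{-3/4}$ on $[0,3]$, so $\min_jb_j\to0$ in probability as $d\to\infty$. Condition (2.2) gives $b^\top u(b)\le(2+2\min_jb_j^2)^{1/2}$. Since $\sum_ju_j=1$, for $d\ge C$ we have
$$\sum_jE\{(\bar b-b_j)u_j(b)\}=\bar b-E\{b^\top u(b)\}\ge1 .$$
The function $\psi(x)=e^{-\kappa x}\int_0^x(\bar b-t)e^{\kappa t}dt$ vanishes at $0$ and $3$, and it lies in $[0,3/\kappa]$. Integration by parts turns the $j$th summand into $-E\{\psi(b_j)\,\partial u_j/\partial b_j\}$. Consequently, some $b$ satisfies
$$\sum_j|E_b(\hat\omega_jU_j)|\ge\kappa/3. \tag{A.6}$$

We now bound the left side by the turnover at this $b$. Fix $j$, and define
$$a(\tau)=\min\{P(\hat\omega_j>\tau),P(\hat\omega_j\le\tau)\},\quad L(\tau)=\log\frac e{a(\tau)},\quad D(\tau)=P(\hat\omega_j>\tau\ge\hat\omega_j').$$
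Levels with $a(\tau)=0$ contribute nothing below. For $|\theta|\le1/2$, we have $Ee^{\theta U_j}=(1-\theta^2)^{-n/2}\le e^{n\theta^2}$. On an event $A$ of probability $a$, Jensen's inequality gives $\theta E(U_j\mid A)\le\log(1/a)+n\theta^2$. Optimizing over $\theta$ and using $EU_j=0$, we obtain
$$|E(\hat\omega_jU_j)|\le\int_{\mathbb R}\big|E(U_j1\{\hat\omega_j>\tau\})\big|\,d\tau\le C\int_{\mathbb R}a\,(\sqrt{nL}+L)\,d\tau .$$

Where $L\le40n/m$, inequality (2.3) bounds the last integrand by $CnD/\sqrt m$. Elsewhere $a\le e(nd)^{-40}$, so the integrand is at most
$$C\sqrt n\,a^{7/8}\le C\sqrt n\,(nd)^{-5}a^{3/4}.$$
Since $a(\tau)\le\min(1,20/\tau^2)$, the integral of $a^{3/4}$ is bounded. Also $2\int D\,d\tau=E|\hat\omega_j-\hat\omega_j'|$. Summing over $j$ and using (A.6) gives
$$\kappa/3\le CnT_m/\sqrt m+Cd^{-4}.$$
This proves (b) for large $d$. ∎

### Appendix C. The Proof of Theorem 2

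Define $g_j$ and $p_j$ as in Appendix B. Suppose that $|b_i-b_j|\le1/(3\sqrt n)$, and let $b^*$ be $b$ with these two entries exchanged. Anonymity gives $p_i(b^*)=p_j(b)$. The likelihood ratio of $(F_t,X_t)_{t\le n}$ under $b$ against $b^*$ has second moment
$$(1-2\|b-b^*\|^2)^{-n/2}\le\{1-4/(9n)\}^{-n/2}<2$$
under $b^*$. The Cauchy–Schwarz inequality therefore gives $p_i(b)^2\le2p_j(b)$.

Averaging over the available indices $j$ and using (A.5), we get $p_i\le\mu=\sqrt{2s/r}\le1/2$ for every $i$. Since $\|\hat\omega\|_1\ge1$, (A.5) also gives $\sum_iEg_i\ge3/4$. The first assertion now follows from (A.4). For the second, repeat the argument with $p_i=P(\hat\omega_i\ne0)$ and apply (2.4). ∎

### Appendix D. Tools for the Upper Bounds

Let $\Sigma\in\mathcal M$ and $n\ge C\log d$. Turnover is subadditive in $m$, so we may assume $m\le n/2$. Put $\Delta=\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|$ and $\mathcal E=\{4k\Delta\le1\}$. Bernstein's inequality and a union bound give
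$$E\Delta^2\le C\log d/n,\qquad P(\mathcal E^c)\le2d^2e^{-cn}. \tag{A.7}$$
Every vector $v$ with at most $2k$ nonzero entries satisfies
$$|v^\top(\hat\Sigma-\Sigma)v|\le2k\Delta\|v\|^2\le2k\Delta\,v^\top\Sigma v. \tag{A.8}$$
Define $\mathcal E'$ and $\mathcal E_0$ like $\mathcal E$, using the second window and the $n-m$ shared observations, respectively. Let $\mathcal G$ be the event that $v^\top\hat\Sigma v\ge\|v\|^2/4$ for all such $v$. Then $\mathcal E_0$ implies $\mathcal G$, whatever the first $m$ observations are.

*Interpolation.* Let $f$ be a vector-valued function of $\hat\Sigma$ that is locally Lipschitz in $G$. Write $|\nabla f|=\sum_j\|\nabla_Gf_j\|$. Then
$$E\{1_{\mathcal E_0}\|f(\hat\Sigma')-f(\hat\Sigma)\|_1\}\le2\sqrt{m/n}\;E\{1_{\mathcal G}|\nabla f|\}, \tag{A.9}$$
and the same holds with both indicators removed.

To prove this, we use the rotation argument of Maurey and Pisier (Pisier, 1986). For $t\le m$, replace $X_t$ by $X_t\cos\theta+X_{n+t}\sin\theta$, where $0\le\theta\le\pi/2$. At each $\theta$, the matrix $G$ is standard Gaussian. Its velocity is independent of it, standard Gaussian in the first $m$ rows, and zero in the others. The conditional mean speed of $f_j$ is thus at most the norm of the first $m$ rows of $\nabla f_j$. Both $f$ and $\mathcal G$ are invariant under permutations of the rows. Averaging over these permutations bounds that norm by $\sqrt{m/n}\,\|\nabla f_j\|$. Integration over $\theta$ proves (A.9).

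*Gibbs averages.* We also use Gaussian integration by parts for Gibbs measures, as in Chatterjee (2014). Let $Y$ be compact, let $\pi$ be a probability measure with full support on $Y$, and let the symmetric matrices $A_y$ be continuous in $y$. Put $H_y=\mathrm{tr}(A_y\hat\Sigma)$, so that
$$\nabla H_y=2\mathbb XA_y\Sigma^{1/2}/n.$$
Let $\langle\cdot\rangle$ denote the average over independent $y,\tilde y$ with law proportional to $e^{-\beta H_y}\pi(dy)$. For a continuous vector-valued $h_y$, differentiation gives $\nabla\langle h_{y,j}\rangle=-\beta\,\mathrm{cov}(h_{y,j},\nabla H_y)$. Hence
$$|\nabla\langle h\rangle|\le\tfrac\beta2\big\langle\|h_y-h_{\tilde y}\|_1\,\|\nabla H_y-\nabla H_{\tilde y}\|\big\rangle. \tag{A.10}$$
Put $V=\frac12\langle\|\nabla H_y-\nabla H_{\tilde y}\|^2\rangle$. The vector field $\langle\nabla H_y\rangle$ has inner product $2\langle H_y\rangle$ with $G$, and its divergence is $2\langle\mathrm{tr}(A_y\Sigma)\rangle-\beta V$. These two quantities have the same expectation. Therefore
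$$\beta\,EV=2E\big\langle\mathrm{tr}\{A_y(\Sigma-\hat\Sigma)\}\big\rangle. \tag{A.11}$$

### Appendix E. The Proof of Theorem 3

Write $\lambda=\log n/n$.

STEP 1. *Exceptional events and risk.* For a fixed set $\mathcal S$ containing $j$, the true variance of its sample minimal variance portfolio is at most $\hat\Sigma_{jj}\,\mathrm{tr}(\Sigma_{(\mathcal S)}\hat\Sigma_{(\mathcal S)}^{-1})$. The trace is a sum of $|\mathcal S|$ variables distributed as $n/\chi^2_{n-|\mathcal S|+1}$, so this bound has a bounded second moment. Summing over the candidate sets gives $E(\hat\omega^\top\Sigma\hat\omega)^2\le Cd^k$.

Also $\|\hat\omega\|_1^2\le k\,\hat\omega^\top\Sigma\hat\omega$. By (A.7) and the Cauchy–Schwarz inequality, the complement of $\mathcal E\cap\mathcal E'\cap\mathcal E_0$ contributes at most $C/n$ to the risk and to the turnover.

On $\mathcal E$, inequality (A.8) and the minimality of BIC give
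$$\hat\omega^\top\Sigma\hat\omega\le e^{k\lambda}\,\frac{1+2k\Delta}{1-2k\Delta}\,v_k .$$
This proves the risk bound. It also shows that $T_m\le2E\|\hat\omega\|_1\le C$.

STEP 2. *Turnover.* Let $Y$ be the union, over $1\le|\mathcal S|\le k$, of the sets
$$\{y:\ y\text{ is supported in }\mathcal S,\ \ \mathbf 1^\top y=e^{\lambda|\mathcal S|/2},\ \ \|y\|^2\le6K\}.$$
Take $A_y=yy^\top$ and $h_y=y/\mathbf 1^\top y$. Without the norm constraint, the minimum of $H_y$ on the piece indexed by $\mathcal S$ is $\exp\{\mathrm{BIC}(\mathcal S)\}$. These minima are distinct rational functions of $\mathbb X$, so ties have probability zero. The overall minimizer $\hat y$ is thus almost surely unique, and $h_{\hat y}=\hat\omega$. On $\mathcal E$,
$$\|\hat y\|^2\le2\hat y^\top\hat\Sigma\hat y\le2e^\lambda\hat\Sigma_{11}\le6K.$$
Hence $\hat y\in Y$, and the Gibbs measure converges to the point mass at $\hat y$ as $\beta\to\infty$.

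We have $h_y=A_y\mathbf 1/(\mathbf 1^\top A_y\mathbf 1)$. The denominator is at least one, $\|h_y\|_1\le C$, and $A_y-A_{\tilde y}$ has at most $2k$ nonzero rows and columns. It follows that $\|h_y-h_{\tilde y}\|_1\le C\|A_y-A_{\tilde y}\|$. On $\mathcal G$, since $\lambda_{\min}(\Sigma)\ge1$,
$$\|\nabla H_y-\nabla H_{\tilde y}\|\ge\frac2n\|\mathbb X(A_y-A_{\tilde y})\|\ge\frac{\|A_y-A_{\tilde y}\|}{\sqrt n}. \tag{A.12}$$
Thus (A.10) gives $|\nabla\langle h\rangle|\le C\sqrt n\,\beta V$ on $\mathcal G$. Combining (A.9), (A.11), Fatou's lemma and Step 1, we obtain
$$T_m\le C\sqrt m\,\limsup_{\beta\to\infty}E\big\langle y^\top(\Sigma-\hat\Sigma)y\big\rangle+C/n. \tag{A.13}$$
On $Y$, we have $|y^\top(\Sigma-\hat\Sigma)y|\le C\Delta$. By (A.7), $T_m\le C\sqrt{m\log d/n}$.

STEP 3. *Sparse markets.* Suppose that $\omega_0$ has at most $k$ stocks, and put $u=\hat\omega-\omega_0$. Because $\Sigma\omega_0$ is proportional to $\mathbf 1$,
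$$\|u\|^2\le u^\top\Sigma u=\hat\omega^\top\Sigma\hat\omega-\omega_0^\top\Sigma\omega_0.$$
The minimality of BIC gives $\hat\omega^\top\hat\Sigma\hat\omega\le e^{k\lambda}\omega_0^\top\hat\Sigma\omega_0$. On $\mathcal E$, these facts imply $\|u\|^2\le C\lambda+C\Delta\|u\|$. Hence $\|\hat y-\omega_0\|\le C(\Delta+\sqrt\lambda)$, and
$$\hat y^\top(\Sigma-\hat\Sigma)\hat y\le\omega_0^\top(\Sigma-\hat\Sigma)\omega_0+C(\Delta^2+\lambda).$$
The first term on the right has mean zero, and $E(\Delta1_{\mathcal E^c})\le C/n$. By dominated convergence on $\mathcal E$, the limit superior in (A.13) is at most $C\log(nd)/n$. ∎

### Appendix F. The Proof of Theorem 4

PART (a). For each support of size at most $k$, take a net of the portfolios $y$ on that support with $\|y\|^2\le K$. A sufficiently small constant mesh gives a set $Y$, not depending on $\Sigma$, with
$$|Y|\le Cd^k,\qquad\min_{y\in Y}y^\top\Sigma y\le(1+\epsilon/2)v_k\quad\text{throughout }\mathcal M.$$
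Let $\pi$ be uniform, $A_y=yy^\top$, and $\hat\omega=\langle y\rangle$. The Gibbs variational principle gives $\langle H_y\rangle\le\min_YH_y+\beta^{-1}\log|Y|$. By convexity,
$$R\le E\langle y^\top\Sigma y\rangle\le(1+\epsilon/2)v_k+\beta^{-1}\log|Y|+CE\Delta .$$
As $v_k\ge1/k$, the rule is $k$-accurate when $\beta$ is a large constant multiple of $\log d$ and $n\ge C\log d$.

Furthermore,
$$\|\nabla H_y\|=2\{(y^\top\hat\Sigma y)(y^\top\Sigma y)/n\}^{1/2}\le C(1+\Delta)/\sqrt n .$$
By (A.9) and (A.10), any $h$ with $\|h_y\|_1\le C$ satisfies
$$E\|\langle h\rangle(\hat\Sigma')-\langle h\rangle(\hat\Sigma)\|_1\le C\beta\sqrt m/n.$$
Taking $h_y=y$ proves (a). Taking $h_y$ to be the indicator vector of $y$ in $\mathbb R^Y$ gives the bound used in Remark 1.

PART (b). Take $k=1$ and $\beta$ as above. Let $\hat{\mathcal S}$ contain the $s$ stocks with the smallest sample variances. Define
$$w_j=e^{-\beta\hat\Sigma_{jj}},\qquad Q=\sum_{j\in\hat{\mathcal S}}w_j,\qquad\hat\omega_j=1\{j\in\hat{\mathcal S}\}\,w_j/Q.$$
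The variational argument of part (a) shows that this rule is $1$-accurate.

Let $\tau=\min_{\hat{\mathcal S}}w_j$ and $f_j=(w_j-\tau)_+/Q$. Then $f$ is locally Lipschitz, and $\hat\omega=f+(1-\|f\|_1)\mathbf 1_{\hat{\mathcal S}}/s$, where $\mathbf 1_{\mathcal S}$ is the indicator vector of $\mathcal S$. Consequently,
$$\|\hat\omega-\hat\omega'\|_1\le2\|f-f'\|_1+|\hat{\mathcal S}\triangle\hat{\mathcal S}'|/s. \tag{A.14}$$
Since $s\tau\le Q$, differentiation gives, almost everywhere,
$$|\nabla f|\le3\beta\max_j\|\nabla\hat\Sigma_{jj}\|\le C\beta(1+\Delta)/\sqrt n.$$
By (A.9), the first term of (A.14) has expectation at most $C\sqrt m\log d/n$.

For the second term, use the Gibbs measure on sets of size $s$, with uniform $\pi$, $A_{\mathcal S}=\mathrm{diag}(\mathbf 1_{\mathcal S})$, $h_{\mathcal S}=\mathbf 1_{\mathcal S}$, and a separate inverse temperature $\gamma$. Put $c_{ij}=-\mathrm{cov}(1\{i\in\mathcal S\},1\{j\in\mathcal S\})$ for $i\ne j$. Then $c_{ij}\ge0$, by Newton's inequality $e_{s-2}e_s\le e_{s-1}^2$ for the elementary symmetric polynomials in the weights of the other stocks. Because $|\mathcal S|$ is constant, the covariance matrix of $\mathbf 1_{\mathcal S}$ has zero row sums, so it is the graph Laplacian with edge weights $c_{ij}$.

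Let $D_{ij}=\|\nabla\hat\Sigma_{ii}-\nabla\hat\Sigma_{jj}\|$. As in (A.12), $D_{ij}\ge n^{-1/2}$ on $\mathcal G$. Thus, on $\mathcal G$,
$$|\nabla\langle h\rangle|\le2\gamma\sum_{i<j}c_{ij}D_{ij}\le2\sqrt n\,\gamma\sum_{i<j}c_{ij}D_{ij}^2=2\sqrt n\,\gamma V .$$
Apply (A.9) and (A.11), and let $\gamma\to\infty$. This gives
$$E|\hat{\mathcal S}\triangle\hat{\mathcal S}'|/s\le C\sqrt m\,M+C/n,\qquad M=E\max_{|\mathcal S|=s}\frac1s\sum_{j\in\mathcal S}(\Sigma_{jj}-\hat\Sigma_{jj}).$$
For $\theta>0$, Jensen's inequality and the chi-square moment generating function yield
$$e^{\theta M}\le s^{-1}\sum_{j=1}^dEe^{\theta(\Sigma_{jj}-\hat\Sigma_{jj})}\le(d/s)\,e^{K^2\theta^2/n}.$$
Hence $M\le2K\sqrt{\log(d/s)/n}$. Substitution in (A.14) completes the proof. ∎
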